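# Sharp Isometry Conditions for Exact Reconstruction by Log-Sum Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shen, Fang and Li proved that log-sum minimization with parameter $\epsilon$ recovers a $K$-sparse signal in $\mathbb R^n$ if $\delta_{3K}<1$ and its smallest nonzero magnitude $x_{\min}$ exceeds about $2\epsilon n^2/(K(1-\delta_{3K}))$. We replace this condition by sharp, dimension-free ones. For each individual signal, each $\epsilon$ and each $\delta<1$, we give a formula for a number $S$ such that $\delta_s\le\delta$ guarantees recovery when $s>S+2$, and does not when $\max\{K,3\}\le s<S-1$. When only $x_{\min}$ is known, we find the optimal bound on $\delta_{tK}$ for every $t\ge2$. In particular, $\delta_{3K}\le x_{\min}/(x_{\min}+\epsilon)$ suffices. The guarantees are stable under noise. The main tool is a description, exact up to two in the order, of the vectors that a matrix with a given isometry constant can annihilate.**

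***Index Terms*—Compressed sensing, log-sum minimization, restricted isometry property, signal-dependent thresholds.**

## I. Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from measurements $Ax$, where $A$ has fewer rows than columns. The quality of $A$ is commonly measured by its restricted isometry constant $\delta_s$ [1], the least number for which

$$(1-\delta_s)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta_s)\|z\|_2^2\tag{1}$$

whenever $z$ is $s$-sparse. We study the program underlying reweighted $\ell_1$-minimization [2]: for a fixed $\epsilon>0$,

$$\min_z\ L(z)=\sum_{i=1}^n\log(|z_i|+\epsilon)\quad\text{s.t.}\quad Az=Ax.\tag{2}$$

Shen, Fang and Li [3] showed that (2) returns a $K$-sparse $x$ if $\delta_{3K}<1$ and $\epsilon$ is small compared with $x_{\min}$. For $n>3K$, their condition requires

$$\frac{x_{\min}}{\epsilon}>\frac{\max\{8K,\ 2(n-3K)^2/K\}}{1-\delta_{3K}}.\tag{3}$$

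Pan, Hou and Zhang [4] gave a dimension-free condition of order at least $2K+2$ for log-sum penalized least squares, but their explicit parameter choice is exponentially small in $K$. Other sufficient conditions for concave penalties appear in [5]–[7], and typical performance for random matrices is studied in [8].

Sharp conditions are known for homogeneous penalties. For $\ell_1$-minimization the bound is $\delta_{tK}<\sqrt{1-1/t}$ when $t\ge4/3$ [9], and it was recently extended to the sparsity-restricted LASSO [10]. For $\ell_p$-minimization and $\delta_{2K}$, see [11], [12]. For a general regularizer, Traonmilin, Gribonval and Vaiter [13] reduce the sharp constant to an optimization over matrices with one-dimensional kernel. These thresholds are uniform over all sparse signals, whereas the advantage of (2) depends on the amplitudes of $x$ relative to $\epsilon$.

This paper determines that dependence, signal by signal. To do so, we solve the optimization over matrices with a prescribed null vector, up to two in the order.

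## II. Conditions for Exact Reconstruction

Let $x$ have support $T_0$ of size $K\ge1$, and put $\alpha_i\triangleq|x_i|/\epsilon$ for $i\in T_0$. Given $0<\delta<1$, define

$$\lambda\triangleq\frac{1-\delta}{2\delta},\qquad\gamma\triangleq\frac1{1+\lambda},\qquad\phi(v)\triangleq\log(1+|v|),\qquad\psi_i(v)\triangleq\phi(\alpha_i)-\phi(\alpha_i-v).$$

For real $v,\theta,\rho$, write

$$\xi=(1+\lambda)v\cos\theta+\rho\sin\theta,\qquad\zeta=\rho\cos\theta-\lambda v\sin\theta.\tag{4}$$

For $b,c\ge0$, not both zero, let

$$H_{b,c}(v)\triangleq\max_{\theta,\rho}\frac{\min\{\xi^2,c^2\}+\min\{\zeta^2,b^2\}-\rho^2-\lambda(1+\lambda)v^2}{b^2+c^2}\tag{5}$$

and $\Lambda_{b,c}\triangleq\sup_{v>0}H_{b,c}(v)/\phi(v)$. The critical order of $x$ is

$$S\triangleq\sup_{b,c}\sum_{i\in T_0}\sup_{v\ge0}\big[H_{b,c}(v)+\Lambda_{b,c}\psi_i(v)\big].\tag{6}$$

We will see that restricting to $b=0$ gives the simpler quantity

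$$S_0\triangleq\gamma\sup_{c>0}\sum_{i\in T_0}\sup_{u\ge0}\Big[\min\{u^2,\,1+\lambda-\lambda u^2\}+\frac{\psi_i(cu)}{\phi(c)}\Big].\tag{7}$$

Both numbers depend only on $\delta$ and the $\alpha_i$.

*Theorem 1:* Let $s\ge3$ be an integer.

(a) If $s>S+2$ and $\delta_s\le\delta$, then every $z\ne x$ with $L(z)\le L(x)$ satisfies

$$\|A(z-x)\|_2>\frac{\delta-\delta_s}{2\sqrt2}\,\|z-x\|_2.\tag{8}$$

In particular, $x$ is the unique global minimizer of (2).

(b) If $K\le s<S-1$, then, after enough zeros are appended to $x$, there is a matrix with $\delta_s\le\delta$ for which $x$ is not a global minimizer of (2).

(c) We have $S_0\le S$. Suppose that the sorted amplitudes $\alpha_{(1)}\le\dots\le\alpha_{(K)}$ satisfy

$$(s-K-2)\,\phi(\alpha_{(j)})\ge j,\qquad j=1,\dots,K.\tag{9}$$

Then (a) and (b) hold with $S_0$ in place of $S$.

Condition (9) holds, for example, when $s\ge2K+2$ and $x_{\min}\ge(e-1)\epsilon$. If only $x_{\min}$ is known, the additive constant in (a) can be removed.

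*Theorem 2:* For $t\ge2$ and $\alpha>0$, define $R_\alpha(u)\triangleq\phi(\alpha)/\phi(\alpha/u)$ and

$$\lambda^*\triangleq\max_{u\ge1}\frac{R_\alpha(u)-(t-1)}{u^2+t-1},\qquad\delta^*(t,\alpha)\triangleq\frac1{1+2\lambda^*}.\tag{10}$$

(a) If $s=tK$ is an integer, $x_{\min}\ge\alpha\epsilon$ and $\delta_s<\delta^*(t,\alpha)$, then the conclusions of Theorem 1(a) hold with $\delta=\delta^*(t,\alpha)$.

(b) If $\delta^*(t,\alpha)<\delta<1$, then for all large $K$ there are a $K$-sparse $x$ with $x_{\min}=\alpha\epsilon$ and a matrix with $\delta_{\lceil tK\rceil}\le\delta$ for which $x$ is not a global minimizer of (2).

The calculations behind Remarks 1–3 are in Appendix III.

*Remark 1:* We have $\delta^*(3,\alpha)>\alpha/(1+\alpha)$. Hence, for $\delta_{3K}<1$, exact reconstruction follows from

$$\frac{x_{\min}}\epsilon\ge\frac{\delta_{3K}}{1-\delta_{3K}}.\tag{11}$$

This contains the theorem of [3] and removes the factor of order $n^2/K$ in (3). Moreover, $\sqrt{1-1/t}<\delta^*(t,\alpha)<1$ for every $\alpha>0$, so the sharp $\ell_1$ bound is always exceeded.

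*Remark 2:* For fixed $t$, as $\alpha\to\infty$,

$$1-\delta^*(2,\alpha)\sim\frac{0.278\ldots}{\log\alpha},\qquad1-\delta^*(t,\alpha)\sim\frac{(t-1)^2}{e\,\alpha^{2(t-2)/(t-1)}\log\alpha}\quad(t>2).\tag{12}$$

Thus the $\ell_0$ condition $\delta_{2K}<1$ suffices for a suitable $\epsilon$ independent of $n$ and $K$. The ratio $x_{\min}/\epsilon$ must be exponential in $1/(1-\delta_{tK})$ at $t=2$, but only polynomial for $t>2$.

*Remark 3:* Theorem 1 captures effects that $x_{\min}$ cannot. If all nonzero magnitudes are equal, then $S_0\ge4\delta K/(1+\delta)$, which is close to $2K$ for $\delta$ near one. If instead $\alpha_{(1)}\ge2$ and $\alpha_{(j+1)}\ge2\alpha_{(j)}$, then $\delta_s\le\delta$ guarantees recovery as soon as

$$s\ge K+9+\frac2{1-\delta}.\tag{13}$$

A related benefit of decaying amplitudes is known for orthogonal matching pursuit [14].

*Remark 4:* Suppose $\|y-Ax\|_2\le\eta$, the constraint in (2) is relaxed to $\|y-Az\|_2\le\eta$, and $\delta_s<\delta$. By (8), every feasible $z$ with $L(z)\le L(x)$ lies within $4\sqrt2\,\eta/(\delta-\delta_s)$ of $x$. As in [3], we do not claim that a particular algorithm finds such a point. Sharpness is meant over all ambient dimensions; for a fixed small $n$, weaker conditions may suffice.

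## III. Proof of Theorem 1

Put $\Delta\triangleq\delta-\delta_s\ge0$. If (8) fails, then $h=(z-x)/\epsilon$ is nonzero and satisfies

$$2\sqrt2\,\|Ah\|_2\le\Delta\|h\|_2,\tag{14}$$

$$\sum_{i\notin T_0}\phi(h_i)\le\sum_{i\in T_0}\psi_i(|h_i|).\tag{15}$$

Since $\sqrt{1-\delta_s}>\Delta$, such an $h$ has more than $s$ nonzero entries. We first study (14), which does not involve the penalty.

### A. Null Vectors

Let $k=s-2$. With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, define

$$N(v)\triangleq\min\Big\{\sum_iv_i^2/p_i:\ p\in[0,1]^n,\ \sum_ip_i\le k\Big\}.$$

This is the squared $k$-support norm [15], [16]. It is convex, and $N(v)\ge\|v\|_2^2$. Let $P_j(\xi)$ denote the sum of the $j$ largest $\xi_i^2$. Maximizing first over $v$ and then over $p$ gives

$$\sup_v\,[2\langle\xi,v\rangle-N(v)]=P_k(\xi).\tag{16}$$

So $\sqrt N$ and $\sqrt{P_k}$ are dual norms. Since $P_k(A^Ty)\le2\|y\|_2^2$, it follows that $\|Av\|_2^2\le2N(v)$.

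The next lemma is a variant of Oliveira's transfer principle [17], which has an $\ell_1$ remainder. Our version keeps the diagonal term and uses $N$ instead. Products and square roots of vectors are taken entrywise.

*Lemma 1:* Let $M$ be a symmetric matrix with diagonal $d$, such that $z^TMz\ge0$ for all $s$-sparse $z$. Then, for every $v$,

$$v^TMv\ge\sum_id_iv_i^2-N(\sqrt d\,v).$$

*Proof:* See Appendix I. ■

*Lemma 2:* Let $h\in\mathbb R^n$ be nonzero.

(a) If $\sum_iH_{b,c}(h_i)\ge s$ for some $(b,c)$, then $Ah=0$ for some $(n-1)\times n$ matrix with $\delta_s\le\delta$.

(b) If (14) holds for some matrix with $\delta_s\le\delta$, then $\sum_iH_{b,c}(h_i)\ge s-2$ for some $(b,c)$.

*Proof:* Given $\theta_i,\rho_i$, define $\xi_i,\zeta_i$ by (4) with $v=h_i$. Put $w_i=\cos^2\theta_i$, $X_i=\xi_i\cos\theta_i$, $Z_i=\zeta_i\sin\theta_i$ and $D=\operatorname{diag}(\lambda+w_i)$. Expanding (4) gives

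$$X-Z=Dh,\qquad(X_i+Z_i)h_i=\xi_i^2+\zeta_i^2-\rho_i^2-\lambda(1+\lambda)h_i^2.\tag{17}$$

For fixed $\theta$, every pair $(\xi,\zeta)$ with $X-Z=Dh$ arises from some $\rho$. By (17), the numerators in (5) add up to

$$\langle X+Z,h\rangle-\sum_i(\xi_i^2-c^2)_+-\sum_i(\zeta_i^2-b^2)_+,$$

which is negative at $b=c=0$. Also, $P_j(\xi)=\min_{c\ge0}[jc^2+\sum_i(\xi_i^2-c^2)_+]$. Hence $\sum_iH_{b,c}(h_i)\ge j$ holds for some $(b,c)$ if and only if, for some $\theta,\rho$,

$$\langle X+Z,h\rangle\ge P_j(\xi)+P_j(\zeta).\tag{18}$$

(a) Assume (18) with $j=s$, and write $P=P_s(\xi)$ and $Q=P_s(\zeta)$. Then $P>0$, since otherwise $Z=-Dh$ and the left side of (18) is negative. Set $\tau=\langle X,h\rangle/P-1$ and $W=Z+\tau X$. By (18), $\langle W,h\rangle\ge Q+\tau^2P$. Define

$$G=D-\frac{XX^T}P+\frac{WW^T}{\langle W,h\rangle}.$$

If $\langle W,h\rangle=0$, then $W=0$ and the last term is omitted. By (17), $Gh=0$.

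For $s$-sparse $z$, the Cauchy–Schwarz inequality gives

$$\langle X,z\rangle^2\le P\sum_iw_iz_i^2,\qquad\langle W,z\rangle^2\le(Q+\tau^2P)\Big(\sum_i(1-w_i)z_i^2+\frac{\langle X,z\rangle^2}P\Big).$$

Therefore $\lambda\|z\|_2^2\le z^TGz\le(1+\lambda)\|z\|_2^2$. Moreover, $G$ is positive definite on the hyperplane $X^\perp$ and annihilates $h$, so it is positive semidefinite of rank $n-1$. Choose $A$ with $A^TA=2\delta G$.

(b) Write the squared column norms of $A$ as $2\delta(\lambda+w_i)$, so that $w_i\in[0,1]$. Choose $\theta_i\in[0,\pi/2]$ with $\cos^2\theta_i=w_i$. For $f\in\mathbb R^n$ and $g=h-f$, define

$$J(f)=N(\sqrt w\,f)+N(\sqrt{1-w}\,g)+\langle Dh,g-f\rangle.$$

Apply Lemma 1 to $A^TA-(1-\delta_s)I$ at $f$, and to $(1+\delta_s)I-A^TA$ at $g$. The diagonals are $2\delta w_i-\Delta$ and $2\delta(1-w_i)-\Delta$. By definition, $N(\sqrt{d+\Delta}\,v)\ge N(\sqrt d\,v)+\Delta N(v)$. Adding the two bounds therefore gives

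$$2\delta J(f)\ge\|Ag\|_2^2-\|Af\|_2^2+\Delta\,[N(f)+N(g)].$$

Let $\nu=\sqrt{N(f)}+\sqrt{N(g)}\ge\|h\|_2$. By (14),

$$\|Af\|_2^2-\|Ag\|_2^2=\langle Ah,A(f-g)\rangle\le\sqrt2\,\nu\|Ah\|_2\le\frac{\Delta\nu^2}2\le\Delta\,[N(f)+N(g)].$$

Consequently,

$$J(f)\ge0\quad\text{for all }f.\tag{19}$$

The function $J$ is convex and is bounded below by $\|f\|_2^2$ plus an affine function, so it has a minimizer $f$. At this point there are subgradients $2\xi\in\partial N(\sqrt wf)$ and $2\zeta\in\partial N(\sqrt{1-w}\,g)$ with $X-Z=Dh$. Homogeneity and (16) give

$$\langle X,f\rangle=N(\sqrt wf)=P_k(\xi),\qquad\langle Z,g\rangle=N(\sqrt{1-w}\,g)=P_k(\zeta).$$

Thus $J(f)=\langle X+Z,h\rangle-P_k(\xi)-P_k(\zeta)$, and (19) yields (18) with $j=k$. ■

### B. Parts (a) and (b)

The function $H_{b,c}$ is even, vanishes at zero and is at most one. By (17), the numerator in (5) is at most $((1+\lambda)|v|+|\rho|)|v|$, and it is negative if $\rho^2>b^2+c^2$. Hence $\Lambda_{b,c}<\infty$. Taking $\rho=0$ and $v\to0$ shows that $\Lambda_{b,c}\ge0$.

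If (8) fails, Lemma 2(b) and (15) give, for some $(b,c)$,

$$s-2\le\sum_{i\in T_0}H_{b,c}(h_i)+\Lambda_{b,c}\sum_{i\notin T_0}\phi(h_i)\le S.$$

This proves (a).

For (b), choose $(b,c)$ and $v_i\ge0$ such that

$$\sum_{i\in T_0}H_{b,c}(v_i)+\Lambda_{b,c}\Psi>s+1,\qquad\Psi\triangleq\sum_{i\in T_0}\psi_i(v_i).$$

The first sum is at most $K\le s$, so $\Psi>0$ and $\Lambda_{b,c}>0$. Choose $v_0>0$ such that the inequality survives when $\Lambda_{b,c}$ is replaced by $H_{b,c}(v_0)/\phi(v_0)$.

Let $h_i=-\operatorname{sgn}(x_i)v_i$ on $T_0$. Give $h$ another $\lceil\Psi/\phi(v_0)\rceil-1$ entries equal to $v_0$, and zeros elsewhere. Then $L(x+\epsilon h)<L(x)$. Since $0<H_{b,c}(v_0)\le1$, we also have $\sum_iH_{b,c}(h_i)>s$. Lemma 2(a) supplies the required matrix.

### C. Part (c)

By (4), $\xi^2\le(1+\lambda)^2v^2+\rho^2$. For $b=0$, the maximum in (5) is therefore attained at $\theta=\rho=0$, and

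$$H_{0,(1+\lambda)c}(cu)=\gamma\min\{u^2,1+\lambda-\lambda u^2\},\qquad\Lambda_{0,(1+\lambda)c}=\gamma/\phi(c).$$

Thus $S_0\le S$. It remains to deduce $k\le S_0$ from (9), (14) and (15).

For $c>0$, define

$$\kappa=\frac{c}{(1+c)\phi(c)}\in(0,1),\qquad\mu=\gamma\Big(1-\frac\kappa2\Big),\qquad\omega=\frac\kappa{2-\kappa},\tag{20}$$

so that $(1+\omega)\mu=\gamma$. The function $\phi(v)/v=\int_0^1(1+\tau v)^{-1}d\tau$ is convex for $v>0$. Its tangent at $c$ gives

$$(2-\kappa)u-(1-\kappa)u^2\le\phi(cu)/\phi(c),\qquad u\ge0.\tag{21}$$

The inequality $\phi(c)\ge2c/(2+c)$ gives $\omega\phi(c)\le1-\omega$.

Changing signs of columns preserves (14) and (15), so assume $h\ge0$. For $g=\gamma h-f$ and $p,p'\in[0,1]^n$, let

$$F(f,p,p')=\sum_i\Big[\frac{w_if_i^2}{p_i}+\frac{(1-w_i)g_i^2}{p_i'}+(\lambda+w_i)(g_i^2-f_i^2)\Big].$$

Since $g_i^2-f_i^2$ is affine in $f_i$, the function $F$ is convex and lower semicontinuous. By (19), applied to $\gamma h$, we have $F\ge0$ whenever $\sum p_i\le k$ and $\sum p_i'\le k$.

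Put $u_i=h_i/c$ and

$$E_i=f_i^2/p_i+h_i(\gamma h_i-2f_i)+c^2p_i.\tag{22}$$

For each $c$, choose $(f,p,p')$ as follows.

| Type | Indices | $f_i$ | $p_i$ | $p_i'$ | $E_i/(\gamma c^2)$ |
|---|---|---|---|---|---|
| 1 | $i\in T_0,\ u_i\ge1$ | $h_i$ | $1$ | $1$ | $1+\lambda-\lambda u_i^2$ |
| 2 | $i\in T_0,\ u_i<1,\ \alpha_i<c$ | $0$ | $0$ | $1$ | $u_i^2$ |
| 3 | $i\notin T_0,\ \gamma u_i\ge1$ | $\gamma h_i$ | $1$ | $0$ | $1+\lambda-\lambda\gamma u_i^2$ |
| 4 | all others | $\mu h_i$ | $\mu u_i$ | $\omega\mu u_i$ | $(2-\kappa)u_i-(1-\kappa)u_i^2$ |

The coefficient of $w_i$ in $F$ vanishes for types 1–3. For type 4 it equals $c^2(p_i-p_i')(1-\gamma u_i)\ge0$. Raising every $w_i$ to one therefore gives $F+c^2\sum p_i\le\sum E_i$.

For $i\notin T_0$, the last column is at most $\phi(h_i)/\phi(c)$: use (21) for type 4, and note that for type 3 it is at most one while $h_i\ge c$. For $i\in T_0$ of type 4, the last column is at most one, and $\psi_i(h_i)\le\psi_i(c)$ because $h_i<c\le\alpha_i$. Such an index is thus dominated by the choice $u=1$ in (7). Together with (15), these bounds give

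$$F+c^2\sum_ip_i\le c^2S_0.\tag{23}$$

By (9), the number $K_2$ of indices of type 2 is at most $(k-K)\phi(c)$. Hence

$$\sum_ip_i'-\omega\sum_ip_i\le(1-\omega)K+\omega K_2\le(1-\omega)k.\tag{24}$$

The triple $(f,p,p')$ is continuous in $c$, apart from finitely many jumps. At each jump, insert the segment joining the two one-sided limits. Convexity and lower semicontinuity preserve (23) and (24) on these segments.

Along the resulting continuous path, $\sum p_i$ tends to $\|h\|_0>s$ as $c\to0$, and to zero as $c\to\infty$. So $\sum p_i=k$ at some point. There (24) gives $\sum p_i'\le k$, hence $F\ge0$, and (23) gives $k\le S_0$. ■

## IV. Proof of Theorem 2

We average over sparse vectors, in the spirit of [9], [12]. Since $R_\alpha(u)\le u$ for $u\ge1$ and $R_\alpha(u)\to\infty$ as $u\to\infty$, the maximum in (10) is attained and positive.

(a) Set $\delta=\delta^*(t,\alpha)$, so that $\lambda=\lambda^*$ and $\Delta>0$. Suppose that a nonzero $h$ satisfies (14) and (15). As before, assume $h\ge0$. With $\mu,\omega$ as in (20), continuity and $\|h\|_0>s>K$ provide a $c>0$ such that

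$$K+\sum_{i\notin T_0}\min\{1,\mu u_i\}=s,\qquad u_i=h_i/c.$$

Let $T=T_0\cup\{i:\mu u_i\ge1\}$. By Lemma 3(a) in Appendix II, there is a random $0$–$1$ vector $B$, supported outside $T$ and with exactly $s-|T|$ ones, such that $\mathbb EB_i=\mu u_i$ for $i\notin T$ and

$$\mathbb E\|A(B-\mathbb EB)\|_2^2\le(1+\delta)\,\mathbb E\|B-\mathbb EB\|_2^2.$$

The vectors $y=h_T+cB$ and $y'=(\gamma-1)h_T+\omega cB$ are $s$-sparse. Their means $f,g$ satisfy $f+g=\gamma h$. Write $Y^2=\mathbb E\|y\|_2^2$ and $Y'^2=\mathbb E\|y'\|_2^2$. Since $\omega<1$,

$$\begin{aligned}(1-\delta_s)Y^2-(1+\delta_s)Y'^2&\le\mathbb E\|Ay\|_2^2-\mathbb E\|Ay'\|_2^2\\&=\|Af\|_2^2-\|Ag\|_2^2+(1-\omega^2)c^2\,\mathbb E\|A(B-\mathbb EB)\|_2^2\\&\le\|Af\|_2^2-\|Ag\|_2^2+(1+\delta)\big(Y^2-\|f\|_2^2-Y'^2+\|g\|_2^2\big).\end{aligned}$$

Jensen's inequality, (14) and $\gamma\|h\|_2\le Y+Y'$ give

$$\|Af\|_2^2-\|Ag\|_2^2\le\gamma\|Ah\|_2\sqrt{1+\delta_s}\,(Y+Y')<\Delta(Y^2+Y'^2).$$

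Combining the two displays and dividing by $2\delta$, we obtain

$$Y^2+(1+\lambda)\big(\|g\|_2^2-\|f\|_2^2\big)>0.$$

In the notation (22), this says $c^2s<\sum_iE_i$, where we use the formulas of type 1 on $T$ and those of type 4 elsewhere. For $i\notin T_0$ we again have $E_i/(\gamma c^2)\le\phi(h_i)/\phi(c)$, by (21) or because $u_i\ge1$. So (15) gives

$$s<\gamma\sum_{i\in T_0}\Big[1+\lambda-\lambda u_i^2+\frac{\psi_i(h_i)}{\phi(c)}\Big].\tag{25}$$

We claim that each bracket is at most $(1+\lambda)t$. If $u_i\le1$, then $\psi_i(h_i)\le\phi(h_i)\le\phi(c)$, so the bracket is at most $2+\lambda$.

Now let $u_i>1$ and $\sigma=\min\{1,h_i/\alpha_i\}$. Concavity gives $\psi_i(h_i)\le\sigma\phi(\alpha_i)$ and $\phi(c)\ge\sigma\phi(\alpha_i/u_i)$. The function $\kappa(c)=d\log\phi(c)/d\log c$ is decreasing, because its reciprocal is the slope of a chord from the origin of the convex function $(1+c)\log(1+c)$. Hence $R_a(u_i)$ decreases in $a$, and

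$$\frac{\psi_i(h_i)}{\phi(c)}\le R_{\alpha_i}(u_i)\le R_\alpha(u_i)\le(1+\lambda)(t-1)+\lambda u_i^2,$$

where the last step is (10). The claim follows, and (25) becomes $s<tK$, a contradiction.

(b) Now $\lambda<\lambda^*$, so some $u\ge1$ satisfies $t'\triangleq\gamma[1+\lambda-\lambda u^2+R_\alpha(u)]>t$. Take all $\alpha_i=\alpha$, and choose $c=\alpha/u$ in (7). Then $S\ge S_0\ge t'K>\lceil tK\rceil+1$ for large $K$, and Theorem 1(b) applies. ■

## V. Conclusions

For every signal and every $\delta<1$, we have decided whether $\delta_s\le\delta$ guarantees exact reconstruction by log-sum minimization, for all but at most four orders $s\ge\max\{K,3\}$. We have also found the optimal trade-off between $\delta_{tK}$ and $x_{\min}/\epsilon$ for all $t\ge2$. Lemma 2 is independent of the penalty and can be applied to other regularizers.

## Appendix I: Proof of Lemma 1

A row of $M$ with zero diagonal entry vanishes, by the $2\times2$ principal minors. After deleting such coordinates, rescaling and changing signs, we may assume $M_{ii}=1$ and $v\ge0$. The claim is clear if $v$ is $s$-sparse. Otherwise, scale $v$ so that $\sum_i\min\{1,v_i\}=s$.

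Let $\mathcal I=\{i:v_i<1\}$ and write $v=u+p^0$, where $p^0=v_{\mathcal I}$. Then $r_0=\sum p_i^0$ is an integer, and $u$ has $s-r_0$ nonzero entries. For $q\in[0,1]$, the quantity $v_i^2/q+q$ is at least $2v_i$, and at least $v_i^2+1$ if $v_i\ge1$. Therefore

$$N(v)\ge\|u\|_2^2+(s-r_0)+2r_0-k=\|v\|_2^2+\sum_ip_i^0(1-p_i^0)+2.$$

It suffices to show that

$$\Phi(p)\triangleq(u+p)^TM(u+p)+\sum_ip_i(1-p_i)\ge-2$$

on the polytope $\{p\in[0,1]^{\mathcal I}:\sum p_i=r_0\}$. At its $0$–$1$ points, $u+p$ is $s$-sparse, so $\Phi\ge0$.

Let $p$ be a minimizer and $\mathcal F=\{i:0<p_i<1\}$. We may assume that $\mathcal F$ is nonempty, so $r=\sum_{\mathcal F}p_i$ is a positive integer. For vectors $a$ supported on $\mathcal F$ with zero sum, first- and second-order optimality give

$$\Phi(p+a)=\Phi(p)+\|a\|_*^2,\qquad\|a\|_*^2\triangleq a^T(M-I)a\ge0.$$

Thus $\|\cdot\|_*$ is a Euclidean seminorm on these vectors. For $i\in\mathcal F$, put $a_i=e_i-p_{\mathcal F}/r$. Then $\sum p_ia_i=0$, and $\|a_i-a_j\|_*^2=-2M_{ij}\le2$ for $i\ne j$.

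Apply Lemma 3(b) on $\mathcal F$. It gives a random $B$ such that

$$V\triangleq\mathbb E\Big\|\sum_iB_ia_i\Big\|_*^2\le U\triangleq\sum_ip_i\|a_i\|_*^2.$$

Since $p+\sum B_ia_i$ is a $0$–$1$ point of the polytope, $\Phi(p)\ge-V$.

If $r=1$, then $V\le U=\frac12\sum_{i,j}p_ip_j\|a_i-a_j\|_*^2\le1$. If $r\ge2$, we use the sparsity of $B$ itself:

$$0\le B^TMB=r-\frac12\sum_{i,j}B_iB_j\|a_i-a_j\|_*^2=r-r\sum_iB_i\|a_i\|_*^2+\Big\|\sum_iB_ia_i\Big\|_*^2.$$

Taking expectations gives $0\le r-rU+V\le r-(r-1)V$, so $V\le2$. ■

## Appendix II: Two Sampling Schemes

We use pivotal sampling [18] and Brewer's procedure [19]. Variance comparisons like (b) are classical in survey sampling; see [20].

*Lemma 3:* Let $p$ have entries in $[0,1]$ and integer sum $r$. Each of the following properties is achieved by some random $0$–$1$ vector $B$ with exactly $r$ ones and $\mathbb EB=p$.

(a) $\mathbb E\|A(B-p)\|_2^2\le(1+\delta_2)\,\mathbb E\|B-p\|_2^2$.

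(b) If all $p_i\in(0,1)$, then $\mathbb E\|\sum_i(B_i-p_i)a_i\|_*^2\le\sum_ip_i\|a_i\|_*^2$ for any vectors $a_i$ and any Euclidean seminorm.

*Proof:* (a) If one coordinate is fractional, then at least two are, say $i$ and $j$. Move along $e_i-e_j$ or its negative until one of them reaches $0$ or $1$, choosing the direction at random so that the step has mean zero. Repeat until no fractional coordinate remains. Then $B-p$ is a finite sum of $2$-sparse martingale differences, and their orthogonality gives (a).

(b) We use induction on $r$. For $r=1$, take $B=e_i$ with probability $p_i$; a variance is at most the corresponding second moment.

For $r\ge2$, put $\tau_i=r(1-p_i)/(r-p_i)\in(0,1]$. Draw an index $\iota$ with $\Pr(\iota=i)=Cp_i/\tau_i$, where $C$ normalizes. Let $p'=p+\tau_\iota(e_\iota-p/r)$. Then $\mathbb Ep'=p$ and $p'_\iota=1$, while the other coordinates lie in $(0,1)$ and sum to $r-1$. With $\bar a=\sum p_ia_i/r$,

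$$\mathbb E\Big\|\sum_i(p_i'-p_i)a_i\Big\|_*^2=C\sum_ip_i\tau_i\|a_i-\bar a\|_*^2\le C\sum_ip_i\|a_i\|_*^2\le\mathbb E\|a_\iota\|_*^2.$$

By induction, rounding the other coordinates adds variance at most $\mathbb E\sum_{i\ne\iota}p_i'\|a_i\|_*^2$. The total is at most $\sum_ip_i\|a_i\|_*^2$. ■

## Appendix III: Calculations for Remarks 1–3

Throughout, $r=t-1$.

*Remark 1.* Put $y=u^2/(2\alpha)$. Then $(2+y)(1+y)/2\ge2y$, so Taylor's formula gives

$$(1+\alpha/u)^{2+y}>1+2y\alpha^2/u^2=1+\alpha.$$

Thus $R_\alpha(u)<2+u^2/(2\alpha)$. For $t=3$ this yields $\lambda^*<1/(2\alpha)$, that is, $\delta^*>\alpha/(1+\alpha)$.

For any $t\ge2$, the bound $R_\alpha(u)<u$ for $u>1$ gives

$$\lambda^*<\max_{u\ge1}\frac{u-r}{u^2+r}=\frac1{2r+2\sqrt{rt}}.$$

This is equivalent to $\delta^*>\sqrt{r/t}$.

*Remark 2.* Define $v_0>0$ by $\phi(v_0)=\phi(\alpha)/r$, and let $u_0=\alpha/v_0\sim\alpha^{1-1/r}$. The numerator in (10) is positive exactly when $u>u_0$. Substituting $u=u_0y$ gives

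$$\lambda^*=\frac{r^2}{u_0^2\,\phi(\alpha)}\max_{y\ge1}\frac{[\phi(v_0)-\phi(v_0/y)]\,R_{v_0}(y)}{y^2+r/u_0^2}.$$

The numerator inside the maximum is at most $y\log y$, and it tends to $\log y$ locally uniformly as $\alpha\to\infty$. For $t>2$, the maximum therefore tends to $\max_yy^{-2}\log y=1/(2e)$. For $t=2$ we have $u_0=1$, and it tends to $\max_y(\log y)/(y^2+1)=0.139\ldots$. Since $1-\delta^*\sim2\lambda^*$, (12) follows.

*Remark 3.* For equal amplitudes, taking $c=\alpha_i$ and $u=1$ in (7) gives $S_0\ge2\gamma K=4\delta K/(1+\delta)$.

For doubling amplitudes, fix $c$ and consider the bracket in (7). If $\alpha_i\le c$, the bracket decreases for $u\ge1$. For $u\le1$, concavity bounds it by $u^2+1-|u-\alpha_i/c|\le1+\alpha_i/c$. These ratios $\alpha_i/c$ sum to at most $2$.

If $\alpha_i>c$, put $\eta_i=c\,\phi(\alpha_i)/(\alpha_i\phi(c))\le1$. Then $\psi_i(cu)/\phi(c)\le\eta_iu$, so the bracket is at most $1+\eta_i+\eta_i^2/(4\lambda)$. Since $\kappa\le2/3$ on $[2,\infty)$, the ratio of consecutive $\eta_i$ is at most $2^{-1/3}$. Thus $\sum\eta_i<5$ and $\sum\eta_i^2<3$, and

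$$S_0\le\gamma\Big(K+7+\frac3{4\lambda}\Big)<K+7+\frac2{1-\delta}.$$

Finally, $\phi(\alpha_{(j)})\ge j\log2$. So (13) implies both (9) and $s>S_0+2$, and Theorem 1(c) applies.
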